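# Extendability of Causal Graphical Models with a Bounded Number of Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Without hidden variables, a learned causal graph can be combined with background knowledge in polynomial time. With hidden variables, the learned graph is a partial ancestral graph (PAG), and the task was recently shown to be NP-hard. We prove that it is tractable for every fixed number of hidden variables, assuming no selection bias. The input is a PAG with arbitrary knowledge about edge marks and non-ancestral relations. Our algorithm finds a consistent maximal ancestral graph (MAG) in time $n^{f(k)}$ whenever some consistent MAG is generated with at most $k$ hidden variables. No sparsity is required. Here $f(k)=2^{O(k^{2k+2})}$, and the returned MAG may need more than $k$ hidden variables. Under the same assumptions, we obtain a sound and complete orientation algorithm. Conversely, the problem is NP-hard already for $k=O(\log n)$, and the Exponential Time Hypothesis excludes time $n^{2^{o(k)}}$.

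## 1 INTRODUCTION

Observed independencies rarely determine a causal directed acyclic graph (DAG). One therefore adds background knowledge and asks two questions. Is there a causal explanation of both the data and the knowledge? Which edge directions do all such explanations share?

If every variable is observed, the answers are well understood. Verma and Pearl [1992] and Dor and Tarsi [1992] gave algorithms that extend a partially directed graph to a DAG, and Meek [1995] gave complete orientation rules. Wienöbst et al. [2021] solved both tasks in time $O(n^3)$ and proved conditional lower bounds.

With hidden variables, explanations are MAGs [Richardson and Spirtes, 2002], and the data determine a PAG [Ali et al., 2005, Zhang, 2008a]. Complete rules are known for tiered knowledge [Andrews et al., 2020], for knowledge that fixes all marks at selected vertices [Wang et al., 2023], and under graphical conditions [Venkateswaran and Perković, 2024]. Wang and Zhou [2026] showed that the general problem is NP-hard, even without selection bias: it is hard to decide whether two given arrowheads can occur together. Their exact algorithm is exponential in the number of undetermined marks at the vertices that the knowledge mentions.

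These results allow either no hidden variables or arbitrarily many. We study the case of a few hidden variables, each of which may influence many observed ones. This setting arises, for example, in genomics [Frot et al., 2019]. Even one hidden variable can have exponentially many possible sets of children, so exhaustive search does not give a polynomial algorithm. We prove two main results, both without selection bias.

- For every fixed $k$, a consistent MAG can be found in polynomial time, provided that some consistent MAG is generated with at most $k$ hidden variables (Theorem 5.1). Under this assumption, sound and complete orientation is polynomial too (Corollary 9.1).
- The same problem is NP-hard for $k=O(\log n)$ (Theorem 4.1).

The first result classifies the complexity of the problem. Its exponent is too large for practical use.

*Table 1: Finding an explanation that is consistent with background knowledge.*

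| Hidden variables | Known edge marks | Complexity | Source |
|---|---|---|---|
| none | arbitrary | $O(n^3)$ | Wienöbst et al. [2021] |
| unbounded | tails only | polynomial | Wang and Zhou [2026] |
| unbounded | two arrowheads | NP-hard | Wang and Zhou [2026] |
| promised to be at most $k$ | arbitrary | $n^{f(k)}$ | Thm. 5.1 |
| promised to be $O(\log n)$ | arrowheads only | NP-hard | Thm. 4.1 |

We use several earlier ideas. Our characterization rests on the mark changes of Zhang and Spirtes [2005] and resembles the invisible edges of Zhang [2008b]. Textor et al. [2015] related hidden variables to clique covers. Our elimination procedure generalizes the potential-sinks of Dor and Tarsi. Keeping representative partial solutions at a cut is a standard technique [e.g., Bui-Xuan et al., 2013]. Dense instances with logarithmic clique covers were used for lower bounds by Cygan et al. [2016].

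Sec. 2 fixes notation, Sec. 3 characterizes extendability, and Sec. 4 proves the lower bound. Secs. 5 to 8 develop the algorithm, and Sec. 9 applies it to orientation.

## 2 PRELIMINARIES

Let $V$ be a set of $n\ge2$ observed vertices. Mixed graphs have arcs $a\to b$ and bidirected edges $a\leftrightarrow b$. The ends of a bidirected edge are *spouses*. Every vertex is its own ancestor and descendant.

A mixed graph is *ancestral* if it has no directed cycle and no vertex is an ancestor of one of its spouses. It is a *MAG* if, in addition, any two nonadjacent vertices are m-separated by some set. Markov equivalent MAGs have the same separations, and hence the same adjacencies and unshielded colliders.

Let $D$ be a DAG on $V$ and some hidden vertices. It *generates* the graph $M(D)$ on $V$ in which $a,b$ are adjacent if no subset of $V\setminus\{a,b\}$ d-separates them. The edge has a tail at $a$ if $a$ is an ancestor of $b$, and an arrowhead otherwise. A path is *inducing* if its observed inner vertices are colliders and each collider is an ancestor of an endpoint.

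**Fact 2.1** (Richardson and Spirtes [2002]).

(a) *$M(D)$ is a MAG with the same separations and ancestor relation on $V$ as $D$. Two vertices are adjacent in it iff $D$ has an inducing path between them. Every MAG is generated by some DAG.*

(b) *An ancestral graph is a MAG iff no inducing path joins nonadjacent vertices. In a MAG, nonadjacent $a,b$ are separated by $\mathrm{an}(\{a,b\})\setminus\{a,b\}$.*

A path $x,q_1,\dots,q_p,a,b$ with $p\ge1$ is *discriminating* if $x,b$ are nonadjacent and every $q_i$ is a collider and a parent of $b$.

**Fact 2.2** (Zhang and Spirtes [2005, Lemma 1]). *Replacing an arc $a\to b$ of a MAG by $a\leftrightarrow b$ gives an equivalent MAG if:*

1. *there is no other directed path from $a$ to $b$;*
2. *every parent of $a$ is a parent of $b$, and every spouse of $a$ is a parent or spouse of $b$;*
3. *no discriminating path ends in $a,b$.*

We represent an equivalence class by the graph $P$ obtained from its PAG by replacing all circles with tails. Thus $P$ has exactly the arrowheads common to the class, and it may have undirected edges $a-b$. It can be computed from any member of the class in polynomial time.

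Following Perković [2020], we call the connected components of the undirected edges *buckets*. Single vertices count as components. An *extension* of $P$ orients every bucket acyclically and without v-structures.

**Fact 2.3** (Ali et al. [2005], Zhang [2008a], Zhang and Spirtes [2005, Prop. 2]). *The graph $P$ has no directed cycle. Its buckets are chordal, and the vertices of a bucket have the same parents and spouses in $P$. Every extension is a MAG of the class. For every MAG $M$ of the class, some extension contains all arcs of $M$.*

We write $\mathrm{pa}(v)$, $\mathrm{sp}(v)$, $N[v]$ and $K(v)$ for the parents, spouses, closed neighborhood and bucket of $v$. **These always refer to $P$.** Fix an order of the buckets in which all arcs of $P$ point forward. For an extension $L$, "first" and "last" refer to a topological order of $L$ that refines this order.

The *family* $\mathrm{fa}_L(v)$ consists of $v$ and its parents in $L$. For an extension, it is the union of $\mathrm{pa}(v)$ and the clique $\mathrm{cl}_L(v)=\mathrm{fa}_L(v)\cap K(v)$. We use three simple properties of extensions.

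- No edge of a bucket lies in a v-structure of $L$.
- If $a\to_L b$ and $\mathrm{cl}_L(a),\mathrm{cl}_L(b)$ lie in a common clique of a bucket, then $\mathrm{fa}_L(a)\subseteq\mathrm{fa}_L(b)$.
- Let $p(b)$ be the last $L$-parent of $b$ in its bucket $K$, if there is one. All other $L$-parents of $b$ are $L$-parents of $p(b)$. So if $a\to_Lb$ in $K$, iterating $p$ from $b$ reaches $a$ through $L$-children of $a$. As $K$ is connected, $p$ defines a tree. Its *root* is an $L$-ancestor of all of $K$.

*Background knowledge* is a pair $(R,U)$ of sets of ordered pairs of distinct vertices. A MAG of the class is *consistent* if it contains $a\to b$ for all $(a,b)\in R$, and $u$ is not an ancestor of $v$ for any $(u,v)\in U$. A known tail is expressed by $R$ and a known arrowhead by $U$. Pairs in $U$ need not be adjacent.

**Problem 2.4.** $k$-PAG-EXT

*Instance:* A graph $P$ and background knowledge $(R,U)$.
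*Result:* A consistent MAG or $\bot$. The result $\bot$ is allowed only if no consistent MAG is generated by a DAG with at most $k$ hidden vertices.

## 3 A GRAPHICAL CHARACTERIZATION OF EXTENDABILITY

A *labeling* with $\ell$ labels gives each vertex $v$ a *type* $T(v)\subseteq\{1,\dots,\ell\}$. Two sets *meet* if they intersect. Distinct vertices are *linked* if their types meet.

**Definition 3.1.** *Let $L$ be an extension and $T$ a labeling. The pair $(L,T)$ is* valid *if:*

(V1) *spouses are linked;*

(V2) *linked vertices are adjacent, and if $a\to_Lb$ are linked, then $T(a)\subseteq T(b)$ and $\mathrm{fa}_L(a)\subseteq\mathrm{fa}_L(b)$.*

*An arc of $L$ is* hard *if it is in $R$ or its ends are not linked. A valid pair is a* certificate *if $L$ contains $R$ and, for all $(u,v)\in U$, no directed path of hard arcs leads from $u$ to $v$.*

For linked $a,b$ with $K(a)$ before $K(b)$, condition (V2) reads

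$$a\leftrightarrow b,\qquad\text{or}\qquad T(a)\subseteq T(b)\ \text{ and }\ \mathrm{fa}_L(a)\subseteq\mathrm{pa}(b).\tag{1}$$

**Theorem 3.2.** *A consistent MAG exists if, and only if, a certificate exists.*

The next two lemmas prove the two directions with bounds.

**Lemma 3.3.** *A certificate with $\ell$ labels yields, in polynomial time, a consistent MAG that is generated with at most $\ell$ hidden vertices. This also holds if $L$ in Definition 3.1 is an arbitrary MAG of the class.*

*Proof.* Obtain $M$ from $L$ by making each arc $a\to b$ bidirected unless a hard path leads from $a$ to $b$. Ancestry in $M$ is reachability by hard paths, so $M$ satisfies $(R,U)$. All spouses in $M$ are linked.

Fix a topological order of $L$. Make the changes one at a time, by increasing $b$ and, for equal $b$, by decreasing $a$. We check the three conditions of Fact 2.2 in the current MAG.

1. On any other directed path from $a$ to $b$, all arcs have already been treated. They would be arcs of $M$ and would give a hard path from $a$ to $b$.
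2. A current parent $c$ of $a$ has $c\to_Lb$ by (V2), and this arc is untreated. A current spouse of $a$ is linked with $b$, since $T(a)\subseteq T(b)$. It is therefore adjacent to $b$. It is not a child of $b$, as the current graph is ancestral.
3. Suppose $x,q_1,\dots,q_p,a,b$ is discriminating. By the first condition, $q_p\leftrightarrow a$. Applying (V2) along the path shows that $q_p,\dots,q_1$ are linked with $b$ and have types inside $T(b)$. Now $x$ is a parent of $q_1$ or is linked with it. In both cases (V2) makes $x$ adjacent to $b$, a contradiction.

So $M$ belongs to the class.

Let $D$ consist of the arcs of $M$ and one hidden source per label, pointing to the vertices with that label. Then $M(D)$ has the ancestor relation of $M$ and all its adjacencies. It remains to exclude further adjacencies.

An inducing path from $a$ to $b$ in $D$ gives a sequence of distinct observed vertices whose inner members are ancestors of $a$ or $b$. Consecutive members are linked, except that an endpoint may instead be an $M$-parent of its neighbor. Take a shortest such sequence. If an inner member were an $M$-parent of a neighbor, the two would be linked, and (V2) would let us skip that member. Hence the sequence is an inducing path of $M$, and $a,b$ are adjacent in $M$. Thus $M(D)=M$. □

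**Lemma 3.4.** *If a consistent MAG $M$ is generated by a DAG $D$ with at most $k$ hidden vertices, $k\ge1$, then there is a certificate with $k^{2k+2}$ labels.*

*Proof.* Let $L$ be an extension that contains all arcs of $M$. For $W\subseteq V$ closed under $M$-ancestors, let $G_W$ be the moral graph of $D$ on $\mathrm{an}_D(W)$. Its observed vertices are exactly $W$.

By the moralization criterion [Lauritzen et al., 1990], $a,b\in W$ are d-connected given $W\setminus\{a,b\}$ iff $G_W$ has a path between them with only hidden inner vertices. By Fact 2.1, for $W=\mathrm{an}_L(\{a,b\})$ and for $W=\mathrm{an}_M(\{a,b\})$, such a path exists iff $a,b$ are adjacent.

For vertices that have hidden parents, write $a\approx b$ if their hidden parents are connected in the hidden part of $G_{\mathrm{an}_L(\{a,b\})}$. The hidden parents of one vertex form a clique, so this is well defined, reflexive and symmetric. Distinct related vertices are adjacent.

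*Spouses of $M$ are related.* If $a\leftrightarrow b$ in $M$, neither has a child in $\mathrm{an}_D(\{a,b\})$. So their neighbors in $G_{\mathrm{an}_M(\{a,b\})}$ are their $D$-parents. The path between them therefore connects hidden parents of $a$ and $b$. It also lies in $G_{\mathrm{an}_L(\{a,b\})}$.

*Now let $a\approx b$ and $a\to_Lb$.* If $c\approx a$, both connections lie in $G_{\mathrm{an}_L(\{b,c\})}$, so $c\approx b$.

If $c\to_La$, take the path from $c$ to $a$ in $G_{\mathrm{an}_L(a)}$. The vertex $a$ has no $D$-child in this graph, so its predecessor on the path is a $D$-parent of $a$. This predecessor equals or is adjacent to a hidden parent of $a$. We can thus bypass $a$ and continue through hidden vertices to $b$ in $G_{\mathrm{an}_L(b)}$. Hence $c,b$ are adjacent, and $c\to_Lb$.

Classify each vertex $a$ that has a hidden parent by one such parent and by the partition of the hidden vertices into components of the hidden part of $G_{\mathrm{an}_L(a)}$. Absent hidden vertices are singletons. There are at most $k^{k+1}$ classes. Since $G_{\mathrm{an}_L(\{a,b\})}=G_{\mathrm{an}_L(a)}\cup G_{\mathrm{an}_L(b)}$, the classes of $a$ and $b$ determine whether $a\approx b$.

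For each pair of related classes, possibly equal, choose a maximal clique of $\approx$ that contains both. Let $T(v)$ be the set of chosen cliques containing $v$. If $a\approx b$ and $a\to_Lb$, every maximal clique containing $a$ contains $b$. So $(L,T)$ is valid. Every hard arc is an arc of $M$, so $(L,T)$ is a certificate. □

## 4 A LOWER BOUND FOR LOGARITHMICALLY MANY HIDDEN VARIABLES

**Theorem 4.1.** *There is a constant $c$ such that $k$-PAG-EXT is NP-hard for $k=\lceil c\log n\rceil$, even if the knowledge consists only of arrowheads. Under the Exponential Time Hypothesis, no algorithm solves $k$-PAG-EXT for all $k$ in time $n^{2^{o(k)}}$.*

*Proof.* Start from a 3-CNF formula. Replace the $j$-th occurrence in each clause by a fresh variable of *level* $j$. Join the copies of each original variable by a cycle of implications, with ten auxiliary variables between consecutive copies. Give these levels in $\{1,2,3\}$ so that neighbors differ. The new formula is equisatisfiable and has linear size. Each variable occurs at most three times, and the variables of a clause have distinct levels.

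**The graph.** Create a vertex for each variable $x$ and a vertex $z_{C,x}$ for each occurrence of $x$ in a clause $C$. If $C$ has the variables $x_1,\dots,x_p$ in order of level, add the path

$$\pi_C:\quad x_1\to z_{C,x_1}\to x_2\to\dots\to x_p\to z_{C,x_p}.$$

Call this digraph $G_0$. Its directed paths contain at most three variables, while every cycle of its skeleton contains at least ten. So there is at most one directed path between any two vertices.

Two occurrences of a variable are *opposite* if their signs differ. Two vertices *clash* if they have descendants that are equal or opposite. Obtain $L$ from $G_0$ as follows. Make every proper ancestor of an occurrence vertex a parent of it, and join all non-clashing pairs by bidirected edges.

A vertex clashes with its ancestors, so $L$ is ancestral. If $a,b$ are nonadjacent, they clash, and so do any two of their ancestors. An inducing path between them would then have no bidirected edge. It would have the form $a\to w\leftarrow b$ with $w$ an ancestor of $a$ or $b$, which is impossible. So $L$ is a MAG.

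Let $P$ represent the class of $L$. The knowledge consists of all arrowheads of $L$ and one more arrowhead per clause $C$. This arrowhead is at the first vertex of $\pi_C$, on its edge to the last vertex.

**From a MAG to an assignment.** In a consistent MAG, no $\pi_C$ is a directed path. An arc $z_{C,x}\to x'$ of $G_0$ cannot become bidirected, since $x,x'$ are nonadjacent and a new unshielded collider would arise. So each clause has an occurrence with $x\leftrightarrow z_{C,x}$. Two opposite occurrences cannot both have this property, again because of unshielded colliders. Setting these literals to true satisfies the formula.

**From an assignment to a MAG.** Choose a true occurrence $z_C$ in each clause. Let $C^-$ be the vertices of $\pi_C$ before $z_C$, and $C^+$ the occurrence vertices of $\pi_C$ from $z_C$ on. Let $\approx$ be the reflexive and symmetric relation that contains the spouse pairs of $L$ and all sets $(C^-\cup C^+)\times C^+$.

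Suppose $a\approx b$ and $a\to_Lb$. Then $b\in C^+$ and $a\in C^-\cup C^+$ for some $C$, and $\mathrm{fa}_L(a)\subseteq\mathrm{fa}_L(b)$. We claim that $d\approx a$ implies $d\approx b$. This is clear if $d\in C^-\cup C^+$. If $d\leftrightarrow a$, then $d\leftrightarrow b$.

Otherwise, $a$ is a variable in $C^-\cap C'^-$ and $d\in C'^+$ for another clause $C'$. By uniqueness of paths from $a$, the vertices $b,d$ have no common descendant. If they had opposite descendants, the paths from $a$ to these would both pass through their variable, which must then be $a$. This forces $b=z_C$ and $d=z_{C'}$ to be opposite, although both are true. Hence $d\leftrightarrow b$, proving the claim.

Each vertex clashes with $O(1)$ others. The edges of a graph whose complement has bounded degree can be covered by $O(\log n)$ cliques [Alon, 1986]. Apply this to $\approx$, make the cliques maximal, and use them as labels. By the claim, (V1) and (V2) hold.

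Every directed path of $L$ between the ends of $\pi_C$ uses only vertices of $\pi_C$. It leaves $C^-$ by an arc into $C^+$, and this arc is not hard. The other knowledge already holds in $L$. Lemma 3.3 gives a consistent MAG generated with $O(\log n)$ hidden vertices.

Finally, $n$ is linear in the size of the formula. Time $n^{2^{o(k)}}$ would be $2^{o(n)}$, which contradicts the Exponential Time Hypothesis [Impagliazzo et al., 2001]. □

## 5 EXTENDING PAGS: OVERVIEW AND TOOLS

This section and the next three prove the main result.

**Theorem 5.1.** *For $k\ge1$, the problem $k$-PAG-EXT can be solved in time $n^{2^{O(\ell)}}$, where $\ell=k^{2k+2}$. Every returned MAG is generated with at most $\ell$ hidden vertices.*

By Lemmas 3.3 and 3.4, it suffices to find a certificate with $\ell$ labels if one exists. We proceed in three steps.

1. Replace the condition on hard paths by conditions on edges and triangles (Sec. 6).
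2. Compute polynomially many candidate orientations for each bucket (Sec. 7).
3. Combine the candidates by dynamic programming (Sec. 8).

To *guess* an object means to try all its values. We abandon a run if a step fails, and we check every result against Definition 3.1. So only correct guesses need to be analyzed.

A labeling is *normal* if any two types in the same bucket are equal or disjoint.

**Lemma 5.2.** *If there is a certificate with $\ell$ labels, there is a normal one.*

*Proof.* Let $s$ be an inclusion-maximal nonempty type in a bucket $K$, and $b$ the last vertex of $K$ with that type. Let $X$ be the vertices of $K$ whose type meets $s$. By (V2), each $a\in X$ has $T(a)\subseteq s$ and $\mathrm{fa}_L(a)\subseteq\mathrm{fa}_L(b)$.

Give type $s$ to all of $X$. Within $X$, (V2) holds because all sets $\mathrm{cl}_L(a)$ lie in the clique $\mathrm{cl}_L(b)$. Towards other buckets, each $a\in X$ inherits (1) from $b$. No arc becomes hard. Repeat for every $K$ and $s$. □

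Let $\mathcal T$ be a set of nonempty types that includes all nonempty types in use. A vertex $b$ is *ready* for $s\in\mathcal T$ if $T(b)$ meets $s$, and every $r\in\mathcal T$ that meets $s$ but not $T(b)$ satisfies

$$r\subseteq s\quad\text{and}\quad \mathrm{fa}_L(a)\subseteq\mathrm{pa}(b)\ \text{ for all $a$ of type $r$.}$$

The *promotion* $T^+(b)$ is the union of all $s$ for which $b$ is ready. It contains $T(b)$ and depends only on the bucket and type of $b$.

**Lemma 5.3.** *If $(L,T)$ is valid and normal, so is $(L,T^+)$.*

*Proof.* Let $a\neq b$ be ready for $s$ and $s'$, respectively, where $s$ meets $s'$.

If $a,b$ are linked under $T$, they are adjacent. If also $a\to_Lb$, then $T(a)\subseteq T(b)$ and $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$. So $b$ is ready for everything that $a$ is ready for.

Suppose they are not linked under $T$. If $s'$ misses $T(a)$, then $s'\subseteq s$, so $s$ meets $T(b)$. By symmetry we may therefore assume that $s'$ meets $T(a)$. Readiness of $b$ gives $T(a)\subseteq s'$ and $\mathrm{fa}_L(a)\subseteq\mathrm{pa}(b)$. In particular, $a,b$ lie in different buckets, so normality is preserved.

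Let $a$ be ready for $s''$. Then $s''$ meets $s'$. It misses $T(b)$, as otherwise $\mathrm{fa}_L(b)\subseteq\mathrm{pa}(a)$. Hence $s''\subseteq s'$, and $T^+(a)\subseteq T^+(b)$. □

Readiness can be tested from one vertex per type. For $F\subseteq K(y)$, say that $b$ *covers* $(y,F)$ if $F\cup\mathrm{pa}(y)\subseteq\mathrm{pa}(b)$ and

$$K(a)\cup\mathrm{pa}(a)\subseteq\mathrm{pa}(b)\quad\text{for all }a\in\mathrm{sp}(y)\setminus\mathrm{sp}(b).$$

**Lemma 5.4.** *Let $(L,T)$ be valid, let $X$ be a nonempty set of vertices of the same type $r\ne\emptyset$, and let $y$ be its last vertex.*

(a) *If $b$ is linked with $y$ and $y\in\mathrm{pa}(b)$, then $b$ covers $(y,\mathrm{cl}_L(y))$.*

(b) *If $T(b)$ misses $r$ and $b$ covers $(y,F)$, then $\mathrm{fa}_L(a)\subseteq\mathrm{pa}(b)$ for all $a\in X\setminus K(y)$. If $F=\mathrm{cl}_L(y)$, this holds for all $a\in X$.*

*Proof.* (a) By (1), $\mathrm{fa}_L(y)\subseteq\mathrm{pa}(b)$ and $r\subseteq T(b)$. Each $a\in\mathrm{sp}(y)\setminus\mathrm{sp}(b)$ is thus linked with $b$. It is neither in $K(b)$ nor a child of $b$, since $y$ is not an ancestor of its spouse. So $\mathrm{fa}_L(a)\subseteq\mathrm{pa}(b)$. The same applies to every vertex of $K(a)$.

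(b) For $a\in X\setminus K(y)$, (1) gives $\mathrm{fa}_L(a)\subseteq\mathrm{pa}(y)$ or $a\in\mathrm{sp}(y)$. Moreover, $a\notin\mathrm{sp}(b)$ by (V1). For $a\in X\cap K(y)$, we have $\mathrm{fa}_L(a)\subseteq\mathrm{fa}_L(y)$. □

Now let $\mathcal T$ be exactly the nonempty types in use. Let $y_r$ be the last vertex of type $r$, and let $F_r\subseteq\mathrm{cl}_L(y_r)$. For $s\in\mathcal T$, define $Z_s$ as the set of all $b$ such that, for each $r\in\mathcal T$ that meets $s$ and does not contain $s$,

$$b\leftrightarrow y_r,\qquad\text{or}\qquad r\subseteq s\ \text{ and $b$ covers }(y_r,F_r).$$

Each $Z_s$ is a union of buckets.

**Lemma 5.5.** *Let $(L,T)$ be valid and normal. Then $Z_s$ contains every vertex of type $s$. If $F_r=\mathrm{cl}_L(y_r)$ for all $r$, every vertex of $Z_s$ whose type meets $s$ is ready for $s$.*

*Proof.* Let $T(b)=s$, and let $r$ meet $s$ without containing it. By normality, $b$ and $y_r$ lie in different buckets. By (1), they are spouses, or $r\subseteq s$ and $y_r\in\mathrm{pa}(b)$. Apply Lemma 5.4(a).

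For the second claim, let $r$ meet $s$ but not $T(b)$. Then $r$ does not contain $s$, and $b$ is not a spouse of $y_r$. Apply Lemma 5.4(b). □

## 6 FROM PATHS TO LOCAL DEMANDS

In this section and the next, fix a normal certificate $(L,T)$, called the *target*. Define $\mathcal T$, $y_r$ and $Z_s$ from it. For now, the sets $F_r\subseteq\mathrm{cl}_L(y_r)$ are arbitrary. Let $S_u$ be the set of vertices reachable from $u$ by hard paths, including $u$.

**Lemma 6.1.**

(a) *If $x\in S_u$, $z\notin S_u$ and $x\to_Lz$, then $u\to_Lz$, and $z$ is linked with $u$ and $x$.*

(b) *If $x\in S_u$, $z\notin N[u]$ and $x-z$ in $P$, then $z\in S_u$.*

(c) *If $u\to_Lz$ and $z\notin S_u$, then $z$ is linked with each of its proper $L$-ancestors that lies in $S_u$ or is an $L$-child of $u$.*

*Proof.* (a) The arc $x\to z$ is not hard, so its ends are linked. By (V2), the predecessor of $x$ on a hard path from $u$ is also a parent of $z$. Repeat until $u$ is reached.

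(b) Use induction on the length of a hard path to $x$, noting that $x\ne u$. If $x\to_Lz$, apply (a). Otherwise, the predecessor $x'$ of $x$ equals $z$ or is adjacent to it, because $x-z$ lies in no v-structure. If $x'\to_Lz$, apply (a) again. In the remaining case $x'-z$ in $P$, and induction applies.

(c) We have $\emptyset\ne T(u)\subseteq T(z)$. A child of $u$ outside $S_u$ is linked with $u$, and so with $z$.

For $x\in S_u$, use induction on the length of a directed path $x\to x'\to\dots\to z$. The case $x'=z$ follows from (a). If $x'\notin S_u$, then (a) links $x'$ with $x$ and $u$, and hence with $z$. So $\emptyset\ne T(x)\subseteq T(x')\subseteq T(z)$. If $x'\in S_u$, it is linked with $z$ by induction. Then $x\to_Lz$ by (V2), and this arc is not hard. □

Let $\tau(K)$ be the type of the root of $K$ in the target. Call $(u,z)$ a *cut pair* if $u\in\mathrm{pa}(z)$ and $z\notin S_u$. By Lemma 6.1(c) and normality, a cut pair satisfies

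$$\emptyset\neq T(u)\subseteq T(z)=\tau(K(z)).$$

Let $\mathrm{Span}(u,z)$ be the union of $K(z)$, $\mathrm{sp}(u)$, $\mathrm{sp}(z)$, and all buckets that contain a vertex $w$ with $u\to w\to z$ in $P$.

**Lemma 6.2.** *Let $(u,z)$ be a cut pair. Then $\tau(K)$ meets $T(z)$ for every bucket $K\subseteq\mathrm{Span}(u,z)$. Moreover, $\mathrm{Span}(u,z)$ contains every vertex $z'\notin K(u)\cup\mathrm{pa}(u)$ that has type $T(z)$ and is not later than $z$.*

*Proof.* For the first claim, apply (V1) or Lemma 6.1(c) to the root of $K$. For the second, suppose $z'\notin K(z)\cup\mathrm{sp}(u)\cup\mathrm{sp}(z)$. As $z'$ is linked with both $u$ and $z$, we get $u\to z'\to z$ in $P$. □

For each pair of types $t\subsetneq s$, guess a cut pair $(u,z)$ of these types with $z$ last, if there is one. Let $B_s$ be the union of their spans over all $t$. A vertex of type $s$ cannot lie in $K(u)\cup\mathrm{pa}(u)$, by normality and (V2). Hence:

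(B1) $\tau(K)$ meets $s$ for every bucket $K\subseteq B_s$;

(B2) $z\in B_s$ for every cut pair $(u,z)$ with $T(u)\ne T(z)=s$.

Put $\sigma(z)=\bigcup\{s\in\mathcal T: z\in B_s\cap Z_s\}$. By (B2) and Lemma 5.5,

$$T(z)\subseteq\sigma(z)\quad\text{for every cut pair $(u,z)$ with }T(u)\ne T(z).\tag{2}$$

A *detour* is a triple $(u,x,z)$ in which $(u,z)$ is a cut pair and $x\in(S_u\cap\mathrm{pa}(z))\setminus N[u]$. Then $(x,z)$ is also a cut pair. The types $T(u)$ and $T(x)$ are disjoint, so both are proper subsets of $T(z)$.

For each pair of types $r,s$, guess a detour with $T(x)=r$, $T(z)=s$ and $x$ first, if there is one. Let $A_s$ be the union over $r$ of the sets

$$\mathrm{sp}(x)\cup\mathrm{sp}(z)\cup\{x'\in\mathrm{pa}(z):\ x\in\mathrm{pa}(x')\ \text{ or }\ x'\in(K(x)\cap N[x])\setminus N[u]\}.$$

**Lemma 6.3.** *The type of every vertex in $A_s$ meets $s$. If $(u',x',z')$ is a detour with $T(z')=s$, then $x'\in A_s$.*

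*Proof.* The first claim holds for spouses by (V1). If $x\in\mathrm{pa}(x')$, apply Lemma 6.1(c) to $(x,z)$. In the last case, $x'\in S_u$ by Lemma 6.1(b), so the arc $x'\to z$ is not hard.

For the second claim, take the detour $(u,x,z)$ guessed for $T(x')$ and $s$. As $T(x')\subsetneq s$, normality and (1) give $x'\in\mathrm{sp}(z)\cup\mathrm{pa}(z)$. Since $x$ is first, $x'$ equals $x$, is a spouse of $x$, or is an $L$-child of $x$.

It only remains to check that an $L$-child $x'\in K(x)$ lies outside $N[u]$. Such an $x'$ is a proper descendant of $u$. If it were adjacent to $u$, then $u\to x'\leftarrow x$ would be a v-structure containing an edge of a bucket. □

Call $(x,z)$ *excused* if $x\in A_s$ and $s\subseteq\sigma(z)$ for some $s\in\mathcal T$. By (2) and Lemma 6.3, $(x,z)$ is excused for every detour $(u,x,z)$.

We can now compute a set of vertices that $u$ must not reach. Let $\Delta_u$ be the least set that contains all $v$ with $(u,v)\in U$ and, for each $z\in\Delta_u$, every $x$ that satisfies one of the following:

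(D1) $(x,z)\in R$;

(D2) $z\notin N[u]$, and $x\in\mathrm{pa}(z)$ or $x-z$;

(D3) $u,x\in\mathrm{pa}(z)$, $x\notin N[u]$, and $(x,z)$ is not excused.

Each rule preserves non-membership in $S_u$. For (D2) this is Lemma 6.1(a) and (b), and for (D3) it holds because detours are excused. So $\Delta_u\cap S_u=\emptyset$.

A *demand* is a pair $(u,z)$ with $z\in\Delta_u$ and either $u\in\mathrm{pa}(z)$ or $u-z$. In the first case, $(u,z)$ is a cut pair and we call $z$ *rooted*.

**Lemma 6.4.** *A valid pair $(L',T')$ in which $L'$ contains $R$ is a certificate if:*

(C1) *for each demand $(u,z)$ with $u\to_{L'}z$, the vertex $z$ is linked with $u$ and with every $x$ such that $u\to_{L'}x\to_{L'}z$;*

(C2) *$T'(x)$ meets $s$ whenever $x\in A_s$;*

(C3) *$\sigma(z)\subseteq T'(z)$ for every rooted $z$.*

*Proof.* Suppose a hard path of $(L',T')$ leads from $u$ into $\Delta_u$. Since $u\notin\Delta_u$, it has an arc $x\to z$ with $x\notin\Delta_u$ and $z\in\Delta_u$. By (D2), $z$ is adjacent to $u$. So $u\to_{L'}z$, and $(u,z)$ is a demand. By (D1), $x$ and $z$ are not linked.

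By (C1), $x$ is neither $u$ nor a child of $u$. Being a descendant of $u$, it lies outside $N[u]$. Thus $u\to z\leftarrow x$ is a v-structure, and $u,x\in\mathrm{pa}(z)$. By (D3), $(x,z)$ is excused. Now (C2) and (C3) link $x$ and $z$, a contradiction. □

## 7 EXTENDING A SINGLE BUCKET

The *advice* for a bucket $K$ consists of the following data about the target.

- The type $\tau(K)$ and the distinct nonempty types $t_1,\dots,t_m$ in $K$, in an order fixed below. By normality, $m\le\ell$.
- For each $j$, a maximal clique $Q_j$ of $K$ that contains $\mathrm{cl}_L(e_j)$. Here $e_j$ is the last vertex of type $t_j$ in $K$.
- For each $j$, a cut pair $(u,z)$ with $T(u)=T(z)=t_j$, $u\in K\cup\mathrm{pa}(K)$, and $z$ in a bucket after $K$. We take $z$ last and let $\Gamma_j=\mathrm{Span}(u,z)$. If no such pair exists, $\Gamma_j=\emptyset$.

A chordal graph has at most $n$ maximal cliques, so the advice has $n^{O(\ell^2)}$ possible values. Put $t_0=\Gamma_0=\emptyset$, and call $0,\dots,m$ *colors*. Color $j$ *serves* $z$ if $z\in\Gamma_j$ or $t_j$ meets $\sigma(z)$.

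We remove the vertices of $K$ in blocks, starting at the sinks. Let $W\subseteq K$ be the remaining set. Removing a nonempty block $X\subseteq W$ with color $j$ is *legal* if the following hold.

(M1) If $j\ge1$, then $N[x]\cap W\subseteq Q_j$ for all $x\in X$. If $j=0$, then $X=\{x\}$, $N[x]\cap W$ is a clique, and $\mathrm{sp}(x)=\emptyset$.

(M2) For $x\in X$ and $w\in W\setminus X$, the pair $(x,w)$ is not in $R$, and $(w,x)$ is not a demand.

(M3) If $X$ contains a rooted vertex, then $X=W$ and $t_j=\tau(K)$.

(M4) For $x\in X$, the type $t_j$ meets every $s$ with $x\in A_s$. Moreover, $j$ serves $z$ for every demand $(u,z)$ with $u,x\in\mathrm{pa}(z)$ and $u\in\mathrm{pa}(x)\cup(N[x]\cap W)$.

Legality is hereditary. If $(X,j)$ is legal at $W$ and $W'\subseteq W$ meets $X$, then $(X\cap W',j)$ is legal at $W'$.

A legal block can be found in polynomial time. For $j=0$, try each vertex. For $j\ge1$, first try $X=W$. Then start with all non-rooted vertices that satisfy (M1) and (M4), and discard violators of (M2) until none is left. Every legal block without rooted vertices survives this pruning.

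**Lemma 7.1.** *With correct advice, $K$ can be emptied by legal removals in which every vertex receives the color of its target type. If $W_j^*$ is the remaining set just before color $j\ge1$ is first used, then $Q_j\cap W_j^*\subseteq\mathrm{cl}_L(e_j)$.*

*Proof.* In the tree of $K$ from Sec. 2, keep the edges $\{b,p(b)\}$ whose ends are linked. Take the components as blocks. Each block has a single type and is a clique. Adjacent vertices are comparable in the tree, so a block is a descending path. Along it, $\mathrm{fa}_L(b)=\mathrm{fa}_L(p(b))\cup\{b\}$ by (V2).

Remove the blocks from the leaves upward. When $X$ is removed, its neighbors in $W\setminus X$ are $L$-parents of all its vertices. So $N[x]\cap W=\mathrm{cl}_L(e)$ for every $x\in X$, where $e$ is the last vertex of $X$. With (V1) and (V2), this gives (M1). The first block removed with color $j$ ends in $e_j$. As $Q_j\subseteq N[e_j]$, the second claim follows.

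For (M2), recall that $L$ contains $R$. Suppose $(w,x)$ is a demand with $x\in X$ and $w\in W\setminus X$. Then $w\to_Lx$ and $x\notin S_w$. By Lemma 6.1(c) and normality, the whole tree path from $x$ to $w$ has the same nonempty type. So $w\in X$, a contradiction. If $x$ is rooted, the same argument applies to the tree path from $x$ to the root, which gives (M3).

The first part of (M4) is Lemma 6.3. For the second, we may replace $x$ by $u$ if $u\in X$. Thus $x=u$ or $u\to_Lx$, and Lemma 6.1(c) links $x$ with $z$. If $T(u)\ne T(z)$, then $T(x)$ meets $\sigma(z)$ by (2). Otherwise $T(x)$ meets $T(u)$, and (V2) gives $T(u)=T(x)=T(z)=t_j$. Since $z$ lies after $K$, Lemma 6.2 gives $z\in\Gamma_j$. □

In the correct advice, colors $1,\dots,m$ are numbered by their first use in this sequence.

The *greedy procedure* runs phases $0,\dots,m$. In phase $j$, it performs legal removals with colors at most $j$ until none is possible. Let $W_j$ be the remaining set at the start of phase $j$, and $W_{m+1}$ the final set.

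**Lemma 7.2.** *With correct advice, the greedy procedure empties $K$, and $Q_j\cap W_j\subseteq\mathrm{cl}_L(e_j)$ for $1\le j\le m$.*

*Proof.* Put $W^*_{m+1}=\emptyset$. It suffices to show $W_j\subseteq W_j^*$ for $1\le j\le m+1$. Otherwise, take the first removal in Lemma 7.1 whose block meets $W_j$. Its color is less than $j$, and its remaining set contains $W_j$. By heredity, phase $j-1$ could have continued. □

Orient $K$ so that blocks removed later come first, and order each block consistently with $R$. By (M1), this orientation has no v-structure. By (M2), it respects $R$. For a vertex $x$ of color $j\ge1$, the new clique $\mathrm{cl}(x)$ lies in $Q_j\cap W_j$.

**Computing the sets $F_r$.** These sets have too many possible values to be guessed. Instead, guess the advice for the at most $2^\ell$ buckets $K(y_r)$, and start with $F_r=\emptyset$. Repeat the following until no $F_r$ changes.

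1. Compute $Z_s$, $\sigma$ and the demands from the current sets.
2. Run the greedy procedure on each bucket $K(y_r)$.
3. Add $Q_j\cap W_j$ to $F_r$, where $t_j=r$.

Here $e_j=y_r$. So Lemma 7.2 maintains $F_r\subseteq\mathrm{cl}_L(y_r)$, which is all that we have assumed about these sets. The loop ends after at most $2^\ell n+1$ rounds. From now on we use its final values.

Let $L'$ be the extension obtained by running the greedy procedure with correct advice on every bucket, keeping the runs of the final round. Let $T'$ give type $t_j$ to the vertices of color $j$. Let $T''$ be the promotion of $T'$ in $L'$ with respect to $\mathcal T$.

**Lemma 7.3.** *The pair $(L',T'')$ is valid and normal, and it satisfies (C1)–(C3).*

*Proof.* The labeling $T'$ is normal. Inside a bucket, (V2) holds because the cliques of color $j$ lie in $Q_j$. A vertex $x$ of color $j\ge1$ has the target type of $e_j$ and the same parents and spouses in $P$. Also $\mathrm{fa}_{L'}(x)\subseteq\mathrm{fa}_L(e_j)$, and vertices with spouses have nonzero colors. So (V1) and (1) are inherited from the target. By Lemma 5.3, $(L',T'')$ is valid and normal. Condition (C2) follows from (M4).

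For (C3), let $z\in B_s\cap Z_s$ be rooted. By (M3) and (B1), $T'(z)=\tau(K(z))$ meets $s$. We show that $z$ is ready for $s$. Let $r\in\mathcal T$ meet $s$ but not $T'(z)$, and let $\rho$ be the target's root of $K(z)$. Then $\rho\in Z_s$, and $\rho$ is not a spouse of $y_r$. So $r\subseteq s$, and $\rho$ covers $(y_r,F_r)$.

Let $T'(a)=r$. If $a\in K(y_r)$, then $\mathrm{cl}_{L'}(a)\subseteq F_r$ because the loop has ended. Otherwise, $\mathrm{fa}_{L'}(a)\subseteq\mathrm{fa}_L(e)$ for some $e\in K(a)$ of target type $r$, and Lemma 5.4(b) applies to $e$. In both cases $\mathrm{fa}_{L'}(a)\subseteq\mathrm{pa}(\rho)=\mathrm{pa}(z)$. This proves (C3).

For (C1), let $(u,z)$ be a demand with $u\to_{L'}z$. Let $x=u$ or $u\to_{L'}x\to_{L'}z$.

If $x\in K(z)$, then $x$ and $z$ lie in the same block. This follows from (M2) if $u\in K(z)$, and from (M3) otherwise. A block with two vertices has a nonzero color, so they are linked.

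If $x\in\mathrm{pa}(z)$, then $u\in\mathrm{pa}(z)$ and $z$ is rooted. By (M4), the color of $x$ serves $z$. By Lemma 6.2, $T'(x)$ therefore meets $\tau(K(z))\cup\sigma(z)$, which is contained in $T''(z)$. □

## 8 COMBINING THE BUCKETS

There may be linearly many buckets, so we cannot guess all their advice at once.

A *configuration* of a bucket consists of a successful greedy run for some advice and an arbitrary assignment of types to its colors. We keep only normal configurations that respect $R$, (V2), (C2) and (C3) inside the bucket, and that provide all links inside the bucket required by (C1). Each bucket has $n^{O(\ell^2)}$ configurations.

From now on, $(L,T)$ denotes a choice of one configuration per bucket. For $a$ in an earlier bucket than $b$, say that $a$ is *tied* to $b$ if $a\leftrightarrow b$, or if there is a demand $(u,b)$ with $u,a\in\mathrm{pa}(b)$ and $u\in\{a\}\cup\mathrm{pa}(a)$. The remaining conditions of Lemma 6.4, for all such $a,b$, are:

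(X1) if $a,b$ are linked, then (1) holds;

(X2) if $a$ is tied to $b$, they are linked;

(X3) if $(u,b)$ is a demand, $u,a\in\mathrm{pa}(b)$, $u\in K(a)$ and $u\to_La$, then $a,b$ are linked.

A *solution* is a choice that satisfies these conditions. By Lemma 6.4, every solution is a certificate. By Lemma 7.3, a solution exists.

**Disjoint lists.** Promotion turns solutions into solutions. Indeed, it preserves validity and normality, only enlarges types, and is constant on each color of a bucket. So some solution satisfies $T^+=T$ with respect to its own set of types.

For this solution, guess the types in use, their last vertices, and the configurations of the buckets of these vertices. Compute new sets $Z_s$ with $F_r=\mathrm{cl}_L(y_r)$. The demands and configurations stay unchanged.

Let $\Lambda(b)$ consist of $\emptyset$ and all used types $s$ such that $b\in Z_s$, and $b\notin Z_{s'}$ for every used $s'\not\subseteq s$ that meets $s$. Lemma 5.5 and $T^+=T$ give $T(b)\in\Lambda(b)$. By definition, distinct members of $\Lambda(b)$ are disjoint. Discard all configurations that violate these lists. A solution survives.

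**Cuts.** Cut the sequence of buckets into an *early* and a *late* part. An *entry* is a pair $(b,s)$ with $b$ late and $s\in\Lambda(b)$. Across the cut, each of (X1)–(X3) is a condition on one early configuration and one entry. A *rectangle* is a set $\mathcal A$ of early configurations together with a set $\mathcal B$ of entries, such that all pairs in $\mathcal A\times\mathcal B$ satisfy (X1)–(X3).

**Lemma 8.1.** *For each cut, a family of rectangles can be computed in time $n^{2^{O(\ell)}}$ such that every solution has its early configurations in $\mathcal A$ and its entries $(b,T(b))$ in $\mathcal B$ for one of them.*

*Proof.* Fix any solution that respects the lists.

*Condition (X1).* For each nonempty type $t$ in the early part, guess its last early vertex $y$ and the configuration of $K(y)$. Let $\mathcal B_1$ be the set of entries $(b,s)$ such that, for each such $t$ that meets $s$,

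$$b\leftrightarrow y,\qquad\text{or}\qquad t\subseteq s\ \text{ and $b$ covers }(y,\mathrm{cl}_L(y)).$$

By Lemma 5.4(a), $\mathcal B_1$ contains the entries of the solution.

We claim that every early vertex $a$ of the solution satisfies (X1) with every $(b,s)\in\mathcal B_1$. Let $t=T(a)$ meet $s$. If $T(b)$ misses $t$, then $b$ is not a spouse of $y$, and Lemma 5.4(b) proves the claim. If $T(b)$ meets $t$, then either $a\leftrightarrow b$, or $t\subseteq T(b)$ and $\mathrm{fa}_L(a)\subseteq\mathrm{pa}(b)$. In the latter case $T(b)$ meets $s$. Both belong to $\Lambda(b)$, so $T(b)=s$, and the claim follows.

*Conditions (X2) and (X3).* For each pair of types $r,s$, guess the first early vertex $x$ of type $r$ that is tied to a late vertex $z$ of type $s$, if there is one. Also guess $z$ and the configuration of $K(x)$. Let $E_{r,s}$ consist of the early vertices tied to $z$ and, if $r\subseteq s$, the early spouses of $x$. In the solution, all their types meet $s$.

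Let $\mathcal A_1$ be the set of early configurations that equal the guessed one on the buckets $K(x)$, and that give each of their vertices in any $E_{r,s}$ a type meeting $s$. It contains the early configurations of the solution.

We claim that every configuration in $\mathcal A_1$ satisfies (X2) and (X3) with every entry $(b,T(b))$ of the solution. Suppose that a vertex $a$ of this configuration must be linked with $b$. Then some $u\in K(a)$ is tied to $b$, where either $u=a$, or $u-a$ and $(u,b)$ is a demand with $u,a\in\mathrm{pa}(b)$.

Take $x,z$ for $r=T(u)$ and $s=T(b)$. If $K(a)=K(x)$, the configuration is that of the solution. Otherwise, we show $a\in E_{r,s}$, working in the solution throughout.

- If $u\leftrightarrow z$, then $a\leftrightarrow z$ and we are done. Otherwise, (1) gives $r\subseteq s$ and $\mathrm{fa}_L(u)\subseteq\mathrm{pa}(z)$.
- If $u\leftrightarrow x$, then $a\leftrightarrow x$ and we are done. Otherwise, since $x$ is first, $\mathrm{fa}_L(x)\subseteq\mathrm{pa}(u)=\mathrm{pa}(a)$.
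- Now $x$ is an ancestor of $z$. Its tie to $z$ thus comes from a demand $(u',z)$ with $u'\in\mathrm{pa}(z)$ and $u'\in\{x\}\cup\mathrm{pa}(x)\subseteq\mathrm{pa}(a)$.
- Finally, $a\in\mathrm{pa}(z)$. This is clear if $a\in\mathrm{fa}_L(u)$. If $u\to_La$, then (X3) links $a$ with $b$, and hence with $z$. Like $u$, it is not a spouse of $z$, so it is a parent.

Hence $a$ is tied to $z$ through the demand $(u',z)$, which proves the claim.

Let $\mathcal A$ be the members of $\mathcal A_1$ that satisfy (X1) with all of $\mathcal B_1$. Let $\mathcal B$ be the members of $\mathcal B_1$ that satisfy (X2) and (X3) with all of $\mathcal A_1$. This is a rectangle for any guesses. By the two claims, it contains the solution when the guesses are correct. We guessed $O(4^\ell)$ vertices and configurations. □

*Proof of Theorem 5.1.* Process the buckets in order. Maintain a set of partial solutions, that is, choices of configurations for the processed buckets that satisfy (X1)–(X3).

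At each bucket, extend all stored choices by all compatible configurations. Then consider the cut after this bucket. For every rectangle of Lemma 8.1, keep one of the new choices whose configurations all lie in $\mathcal A$, if there is one.

We show by induction that some stored choice extends to a solution. If this holds before a step, one of the new choices extends to a solution. That solution lies in some rectangle, and the choice kept for this rectangle is compatible with its late part. Hence a solution remains after the last bucket.

The guesses in Secs. 6 to 8 consist of $2^{O(\ell)}$ types, vertices, advice values and configurations. The total time is therefore $n^{2^{O(\ell)}}$. If some run produces a certificate, return the MAG of Lemma 3.3. Otherwise return $\bot$, which is allowed by Lemma 3.4. □

## 9 APPLICATION TO MAXIMAL ORIENTATIONS OF PAGS

We now determine the marks that follow from the data and the knowledge.

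**Corollary 9.1.** *Fix $k$, and suppose that some consistent MAG is generated with at most $k$ hidden vertices. In polynomial time, one can give every edge end a tail, an arrowhead or a circle such that:*

(a) *every tail and arrowhead occurs in all consistent MAGs that are generated with at most $k$ hidden vertices;*

(b) *every circle is a tail in one consistent MAG and an arrowhead in another.*

*Proof.* Compute a consistent MAG $M$ by Theorem 5.1. For each edge end in turn, run the algorithm with the original knowledge and the opposite of the mark in $M$. If it returns a MAG, write a circle. Otherwise, write the mark of $M$. □

If the true DAG has at most $k$ hidden variables and its MAG is consistent, (a) says that every reported mark is correct. By (b), every mark shared by all consistent MAGs is reported. This is the notion of completeness for which Wang and Zhou [2026] prove hardness. The witnesses in (b) may need more than $k$ hidden variables.

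**Corollary 9.2.** *For fixed $k$, one can list distinct consistent MAGs with polynomial delay so that the list includes all those generated with at most $k$ hidden vertices.*

*Proof.* Fix the marks one at a time in a depth-first search, keeping a consistent MAG as a witness at each node. Always enter the branch that agrees with the witness. Enter the other branch only if the algorithm returns a witness for it. Every visited node leads to an output, and no discarded branch contains a required MAG. □

## 10 CONCLUSIONS

In the absence of selection bias, extension and complete orientation remain polynomial under the promise of any fixed number of hidden variables. This holds for arbitrary knowledge about edge marks and non-ancestral relations. Extension becomes NP-hard when the promised number grows logarithmically.

Three questions remain open. The first is whether time $g(k)\,n^{O(1)}$ is possible; under the Exponential Time Hypothesis, Theorem 4.1 excludes $g(k)=2^{2^{o(k)}}$. The second is whether the returned MAG can be required to use at most $k$ hidden variables, which Theorem 5.1 guarantees only for $k=1$. The third is whether the result extends to selection bias.
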